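# Exact rates for adaptive Bayesian estimation of supersmooth densities using Pitman–Yor process Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frequentist behaviour of Pitman–Yor process mixtures of Gaussians when the sampling density is analytic or, more generally, supersmooth. The posterior is known to contract at the rate $n^{-1/2}$ times a power of $\log n$. We determine this power, for every $L^p$-metric and every discount parameter, over classes defined by the growth of the derivatives and the decay of the tails. Each upper bound is matched by a lower bound at a fixed density. The lower bound shows that the procedure misses the minimax rate by a power of $\log n$, and that polynomial tails can cost a power of $n$. The main tool is an anti-concentration inequality for the Fourier transform of the Pitman–Yor process.

## 1 Introduction

Suppose that a density on the real line is to be estimated from an i.i.d. sample, and that its prior is obtained by convolving a random discrete distribution with a Gaussian kernel of random scale. This construction goes back to Ferguson [5] and Lo [10]. The prior makes no reference to the regularity of the sampling density, so it is natural to ask how well the posterior adapts to it.

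Ghosal and van der Vaart [7] obtained nearly parametric rates when the truth is itself a Gaussian mixture. Adaptation to Hölder smoothness was established by Kruijer *et al.* [9] and Shen *et al.* [15]. Scricciolo [14, Theorem 4.2] treated analytic densities with monotone, exponentially small tails and gave rates $n^{-1/2}(\log n)^\mu$ in all $L^p$-metrics. Donnet *et al.* [4, Theorem 3] gave an empirical Bayes counterpart in $L^1$.

In this problem the quality of a rate is decided entirely by $\mu$, yet the results for analytic densities are upper bounds only. The exponent in [14] nearly doubles when the Dirichlet process is replaced by a Pitman–Yor process with positive discount. It is also suggested there, without proof, that polynomial tails would cost the posterior a power of $n$.

Our main results identify the exponent. Let $r\in(0,2)$ measure smoothness, with $r=1$ corresponding to analyticity in a strip. Let the sampling density and the base measure have tails of the type $e^{-|x|^\varpi}$ and $e^{-|x|^\delta}$. Over the classes of Section 4, the exact exponent in $L^p$ is
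$$
\mu=\frac12\Big\{\frac1r+\frac1\varpi+\max\Big(1,\frac\delta\varpi\Big)\Big\}+\frac1r\Big(\frac12-\frac1p\Big)^+ ,
$$
whatever the discount. For $r=1$ and Gaussian tails, the $L^2$-exponent is $5/4$. In [14] it is $3$ for the Dirichlet process and $21/4$ for a positive discount. We also lower the known exponents using only the Fourier, monotonicity and tail conditions of [14], and we confirm the conjecture on polynomial tails. The normalized inverse-Gaussian process, also considered in [14], is not treated here.

The main difficulty is to bound prior probabilities from *above*. A mixture with a small scale can be close to the truth only if many trigonometric moments of its mixing distribution take nearly prescribed values. Lemma 5.2 shows that each of these constraints costs a power of $n$ in prior probability. Hence the posterior avoids small scales. This gives the upper bounds without a sieve. It also gives the lower bounds, because the posterior ignores fine features of the truth that the data could reveal.

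Section 2 describes the model and Section 3 gives a general contraction theorem. The main results are in Section 4. Section 5 contains the prior estimates, and Section 6 the approximation results and the proof of the upper bounds. The remaining proofs are in the Appendix.

### 1.1 Notation

Throughout, $\ell:=\log n$, $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $\phi:=\phi_1$, and $\hat F(t):=\int e^{itx}\,dF(x)$. We put $\chi^2(f,g):=\int (f-g)^2/g$ and write $p'$ for the exponent conjugate to $p$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $n$, and $C$ denotes such a constant. Inequalities involving $n$ are asserted for all large $n$.

## 2 Model description

The model is $f_{F,\sigma}:=F*\phi_\sigma$, with $F$ and $\sigma$ independent under the prior. The law $\Pi$ of $F$ is the Pitman–Yor process $\mathrm{PY}(c,d,\bar\alpha)$, where $0\le d<1$ and $c>-d$. The case $d=0$ is the Dirichlet process. The scale has law $G$. We assume throughout that, for some $D\geq1$, $t\ge0$ and $\delta>0$:

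**(A₀)** $G$ has a continuous positive density $g$ on $(0,\infty)$, and $g(\sigma)\ge\exp\{-D\sigma^{-1}(\log(1/\sigma))^t\}$ near $0$.

**(A₁)** $\bar\alpha$ has a density lying between $D^{-1}e^{-D|\theta|^\delta}$ and $De^{-|\theta|^\delta/D}$.

No upper bound on $g$ is required, so gamma, log-normal and half-Cauchy priors are allowed, as well as inverse-gamma priors. For consistency without such a bound, see Bariletto and Walker [1].

We use one property of the process (Pitman [12, Corollary 20]). Let $Y_1,\dots,Y_N$ be i.i.d. from $F$, given $F$. They are distinct with probability $\prod_{i=1}^{N-1}(c+id)/(c+i)$. Conditionally on this event, they are i.i.d. from $\bar\alpha$ and
$$
F=\sum_{j=1}^N W_j\delta_{Y_j}+W_0F',\qquad (W_0,\dots,W_N)\sim\mathrm{Dir}(c+Nd,1-d,\dots,1-d), \tag{2.1}
$$
where $(Y_j)$, $(W_j)$ and $F'\sim\mathrm{PY}(c+Nd,d,\bar\alpha)$ are independent.

The observations $X_1,\dots,X_n$ have density $f_0$ and law $P_0$, and $\Pi_n$ denotes the posterior of $(F,\sigma)$. The posterior *contracts at rate* $\varepsilon_n$ in $L^p$ if $\Pi_n(\|f_{F,\sigma}-f_0\|_p>M\varepsilon_n)\to0$ in probability for some $M$.

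As in [14], $\mathcal A^{\rho,r,L}$ is the class of densities with
$$
\int e^{2(\rho|t|)^r}|\hat f(t)|^2\,dt\le2\pi L .
$$
On this class the sinc kernel estimator has $L^2$-error of order $n^{-1/2}\ell^{1/(2r)}$, whatever the tails; see Davis [3].

## 3 Posterior contraction rates for Gaussian mixtures

Let $f_0$ be bounded, with finite second moment. We compare it with uniformly bounded positive densities $f_n$ that are nearly Gaussian mixtures. The numbers $a,s,\Omega$ and the interval $I$, of length $\lambda$, may depend on $n$. Consider the following conditions.

**(H₀)** $4\sqrt\ell\le a\le n^\eta$; $\ \ell^{-Q}\le s\le1$ for a fixed $Q$; $\ 1\le\lambda\le n^\eta$; and $\max(\sqrt\ell/s,\,400\ell/\lambda)\le\Omega\le n^\eta$.

**(H₁)** $\sup_{|x|\ge a}f_n(x)+\int_{|x|\ge a}f_n\le n^{-6}$, and $\|H_n*\phi_s-f_n\|_\infty\le n^{-6}$ for some positive measure $H_n$.

**(H₂)** $f_n\ge n^{-\eta/4}$ on $I$.

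**(H₃)** The quantity $E_n:=n\chi^2(f_0,f_n)+C_0\,as^{-1}\sqrt\ell\,(\ell+a^\delta)$ satisfies
$$
E_n\le\min\big\{n^{1/4},\ c_0\lambda\Omega\,\big(\ell+\log(1/\bar\alpha(I))\big)\big\}.
$$

**Theorem 3.1.** *There are constants $\eta,c_0>0$ and $C_0\ge1$, depending only on the prior, such that the following holds along any sequence $n\to\infty$ for which* (H₀)–(H₃) *are satisfied.*

*(i) With probability tending to one, $\Pi_n\big(\sigma<\sqrt\ell/(4\Omega)\big)\le1/n$.*

*(ii) If $f_n=f_0$ and $\Omega=o(E_n)$, then, for every $p\in[1,\infty]$, the posterior contracts in $L^p$ at rate $(E_n/n)^{1/2}\,\Omega^{(1/2-1/p)^+}$.*

Here $E_n$ bounds the cost of fitting the data at scale $s$. Condition (H₃) says that resolving frequencies up to $\Omega$ on $I$ is more expensive. The proof is in Subsection 7.1.

## 4 Posterior rates for supersmooth densities

### 4.1 Adaptive estimation

Let $r,\varpi\in(0,2]$ and $\kappa:=1/r-1/2$. We use the following conditions on $f_0$.

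**(a)** *Smoothness.* $f_0$ is a finite sum of products $wu$. In each product, $w=H*\phi_\tau$ is bounded, with $\tau>0$ and $H$ a non-zero positive measure. The function $u$ is positive, bounded and infinitely differentiable, and for some $B$,
$$
|u^{(j)}(x)|\le u(x)\,B^j\big\{j^{1/r}+\big(\log^+(1/u(x))\big)^{\kappa}\big\}^j,\qquad j\ge1,\ x\in\mathbb R. \tag{4.1}
$$

**(b)** *Monotonicity.* $f_0$ is positive, continuous, non-decreasing near $-\infty$ and non-increasing near $+\infty$.

**(c)** *Tails.* $f_0(x)\le M_0e^{-|x|^\varpi/M_0}$ for some $M_0$ and all $x$.

**(c′)** *Exact tail order.* $f_0(x)\ge M_0^{-1}e^{-M_0|x|^\varpi}$ for all $x\ge0$ or for all $x\le0$.

Taking $H$ to be Lebesgue measure gives $w=1$. By Cauchy's estimates, (4.1) holds with $r=1$ if $u$ extends holomorphically to a strip, with $|u(z)|\le Cu(x)$ on a disc of fixed radius about each real $x$. This covers the logistic and hyperbolic secant densities, and skew-symmetric densities such as $2\phi(x)/(1+e^{-x})$. Gaussian location mixtures have $r=2$, and $r<1$ gives Gevrey classes.

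Conditions (a) and (c) imply that $f_0\in\mathcal A^{\rho,r,L}$ for some $\rho,L$. Indeed, Lemmas 6.1 and 6.2 give $|\hat f_0(t)|\le n^{-4}+\exp(-\ell^{-2\kappa}t^2/C)$, and one may take $\ell\asymp|t|^r$.

Define
$$
\psi:=\frac12\Big\{\frac1r+\frac1\varpi+\max\Big(1,\frac\delta\varpi\Big)\Big\},\qquad
\varepsilon_{n,p}(\omega):=n^{-1/2}(\log n)^{\psi+\omega(1/2-1/p)^+}.
$$

**Theorem 4.1.** *Suppose that $f_0$ satisfies* (a) *and* (c), *and let $p\in[1,\infty]$. The posterior contracts in $L^p$ at rate $\varepsilon_{n,p}(2\psi-1)$. If* (c′) *also holds, it contracts at rate $\varepsilon_{n,p}(1/r)$.*

The two rates coincide for $p\le2$. Neither depends on $c$, $d$ or $G$, and monotonicity is not needed. When monotonicity does hold, no assumption on the derivatives is needed.

**Corollary 4.1.** *Let $f_0\in\mathcal A^{\rho_0,r_0,L_0}$, with any $r_0>0$, satisfy* (b) *and* (c). *Then Theorem 4.1 applies with $1/r=1/r_0+3/2$.*

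To compare with [14, Theorem 4.2], let $r_0\in[1,2]$, $\delta\le2$ and $S:=1/r_0+1/\varpi\ge1$. The exponents there are at least $1/2+3\psi_0$ for $p=1$ and $(2-1/p)\psi_0$ for $p\ge2$. Here $\psi_0=1/2+S$ if $d=0$, and $\psi_0=1/2+2S$ if $d>0$. That theorem also imposes a summability condition on the ratios $f_0^{(j)}/f_0$, which the corollary omits.

For $\delta\le\varpi$, the corollary gives $5/4+S/2$ for $p\le2$ and $2+S$ for $p=\infty$, and is linear in $1/p$ in between. This is strictly smaller, except for a tie when $p=\infty$, $d=0$ and $r_0=\varpi=2$. For $\varpi<\delta\le2$, it is strictly smaller when $p\le2$, and for every $p$ under (c′). The table shows the powers of $\log n$ for smoothness index $1$ and $\varpi=\delta=2$.

| | $L^1$ | $L^2$ | $L^\infty$ |
|---|---|---|---|
| [14], $d>0$ | $11$ | $21/4$ | $7$ |
| [14], $d=0$ | $13/2$ | $3$ | $4$ |
| Corollary 4.1, every $d$ | $2$ | $2$ | $7/2$ |
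| Theorem 4.1 with (c′), every $d$ | $5/4$ | $5/4$ | $7/4$ |

### 4.2 Sharpness of the rates

**Theorem 4.2.** *Let $r\in(0,2)$, $\varpi\in(0,2]$ and $\rho>0$. There exist $L$, a density $f_0\in\mathcal A^{\rho,r,L}$ satisfying* (a), (b), (c) *and* (c′), *a constant $m_0>0$ and a sequence $n_k\to\infty$ such that, along this sequence and for every $p\in[1,\infty]$,*
$$
\Pi_n\big(\|f_{F,\sigma}-f_0\|_p\le m_0\,\varepsilon_{n,p}(1/r)\big)\to0\quad\text{in probability.}
$$
*The $L^p$-error of the posterior mean also exceeds $m_0\,\varepsilon_{n,p}(1/r)$ with probability tending to one.*

Thus, on the class given by (a), (c) and (c′), the rate $\varepsilon_{n,p}(1/r)$ cannot be replaced by any sequence of smaller order. In $L^2$ it is slower than that of the sinc estimator by a factor of at least $(\log n)^{3/4}$. The density $f_0$ also belongs to the class of Corollary 4.1 with $r_0=r$. For that class and $p\le2$, our bounds determine the exponent only to within $3/4$.

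### 4.3 Densities with polynomial tails

**Theorem 4.3.** *Let $r\in(0,2)$, $\rho>0$ and $q\ge4$. There exist $L$, $\xi>0$ and a density $f_0\in\mathcal A^{\rho,r,L}$ satisfying* (a), (b) *and $f_0(x)\lesssim|x|^{-q}$, for which the conclusions of Theorem 4.2 hold with $n^{-(1-\xi)/2}$ in place of $m_0\,\varepsilon_{n,p}(1/r)$.*

So no polynomial bound can replace (c). In $L^2$ the loss is due to the procedure, since the sinc estimator keeps a nearly parametric rate. Both theorems are proved in Subsection 7.2.

## 5 Prior estimates

### 5.1 A lower bound

The next lemma combines local moment matching, as in Zhang [17], with (2.1). The resulting exponent is linear in the number of atoms. The corresponding bound in [14] is quadratic when $d>0$.

**Lemma 5.1.** *Let $\sqrt\ell\le a\le\sqrt n$ and $\ell^{-Q}\le s\le1$. For every probability measure $F^*$ on $[-a,a]$,*
$$
\Pi\big(\|f_{F,s}-f_{F^*,s}\|_\infty\le n^{-5}\big)\ge\exp\{-Cas^{-1}\sqrt\ell\,(\ell+a^\delta)\},
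$$
*where $C$ depends only on $\Pi$.*

*Proof.* Divide $[-a,a]$ into $O(a/(s\sqrt\ell))$ intervals of length at most $s\sqrt\ell$, and let $m:=\lceil e^3\ell\rceil$. By Carathéodory's theorem, on each interval we can replace $F^*$ by a positive measure with at most $m$ atoms and the same moments of orders $0,\dots,m-1$. By Taylor's formula and (7.5), the mixture changes uniformly by at most
$$
2s^{-1}\ell^{m/2}/\sqrt{m!}\le2s^{-1}e^{-m}\le n^{-10}.
$$
Write the new measure as $\sum_{j\le N}p_j\delta_{\theta_j}$, where $N\lesssim a\sqrt\ell/s$. In particular $N\le n$.

Put $\zeta:=n^{-10}$. In (2.1), require that the $Y_j$ be distinct and that
$$
|Y_j-\theta_j|\le\zeta,\qquad 0\le W_j-(1-2N\zeta)p_j\le\zeta,\qquad 1\le j\le N.
$$
Then $N\zeta\le W_0\le2N\zeta$, and
$$
\|f_{F,s}-f_{F^*,s}\|_\infty\le5N\zeta/s+\zeta/s^2+n^{-10}\le n^{-5}.
$$

Distinctness has probability at least $e^{-CN\ell}$. By (A₁), the requirement on the locations has conditional probability at least $e^{-CN(\ell+a^\delta)}$. The prescribed weights form a box of volume $\zeta^N$, on which the Dirichlet density is at least $C^{-N}\zeta^{|c|+N}$. Multiplying these bounds proves the lemma. ∎

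### 5.2 An upper bound

Ma *et al.* [11] use the smallest eigenvalue of a trigonometric moment matrix to bound from below the number of components of an approximating mixture. We use the determinant of such a matrix to bound a prior probability.

**Lemma 5.2.** *There is $\eta\in(0,1/80)$, depending only on $c$ and $d$, with the following property. Let $I$ have length $\lambda\in[1,n^\eta]$, let $400\ell/\lambda\le\Omega\le n^\eta$, and let $h$ be a density with $h\ge n^{-\eta}$ on $I$. Then, for $n\ge n_0(c,d)$,*
$$
\Pi\Big(\sup_{|t|\le\Omega}|\hat F(t)-\hat h(t)|\le n^{-1/8}\Big)\le\big(n^{-\eta}\,\bar\alpha(I)\big)^{\lambda\Omega/101}.
$$

*Proof.* Set
$$
d':=\max(d,1-c-d)<1,\qquad \nu:=(1-d')/2,\qquad \eta:=\nu/80,\qquad \zeta:=n^{-1/8}.
$$
Call $\mathcal B$ the event in the statement. Let $J:=\lfloor\lambda\Omega/(32\pi)\rfloor$ and $N:=2J+1$, so that $\lambda\Omega/101\le N\le n^{2\eta}$. Let $\mathbf e(x)\in\mathbb R^N$ have coordinates
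$$
1,\qquad\sqrt2\cos(8\pi jx/\lambda),\qquad\sqrt2\sin(8\pi jx/\lambda),\qquad1\le j\le J.
$$
All frequencies are at most $\Omega/4$, and $|\mathbf e(x)|^2=N$.

• *A band-limited window.* Let $m:=\lceil\ell\rceil$ and $b:=\Omega/(8m)$. Let $K$ be the density proportional to $(\sin(bx)/(bx))^{2m}$. Its Fourier transform vanishes outside $[-\Omega/4,\Omega/4]$. Since $b\lambda/8\ge6$ and $(\sin y/y)^2\ge1/2$ on $[-1,1]$,
$$
\int_{|x|>\lambda/8}K\le2^m6^{1-2m}\le1/n.
$$
Let $I_1$ and $I_2$ be concentric with $I$, of lengths $\lambda/4$ and $\lambda/2$. Put $V:=1_{I_2}*K$. Then $0\le V\le1$, with $V\ge1/2$ on $I_1$ and $V\le1/n$ outside $I$.

• *The moment matrix.* For a unit vector $z$, let $P:=z^\top\mathbf e$. Then $P^2\le N$, and $\int_{I_1}P^2=\lambda/4$ because $I_1$ is a full period. The Fourier transform of $VP^2$ is supported in $[-\Omega,\Omega]$ and bounded by $N\lambda$. For $F\in\mathcal B$, Fourier inversion gives
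$$
\int_IP^2\,dF\ge\int VP^2h-\Omega\lambda N\zeta-\frac Nn\ge\frac{n^{-\eta}}8-n^{4\eta-1/8}-n^{2\eta-1}\ge\frac{n^{-\eta}}{16}.
$$
Hence $\det\int_I\mathbf e\mathbf e^\top dF\ge(n^{-\eta}/16)^N$ on $\mathcal B$.

Draw $Y_1,\dots,Y_N$ from $F$, and let $A$ be the matrix with columns $\mathbf e(Y_j)$. The Cauchy–Binet identity in integral form reads
$$
N!\,\det\int_I\mathbf e\mathbf e^\top dF=\mathrm E\big[(\det A)^2\,1_{\{Y\in I^N\}}\mid F\big].
$$
Consequently,
$$
\Pi(\mathcal B)\le\frac{(16n^\eta)^N}{N!}\,\mathrm E\big[(\det A)^2\,1_{\{Y\in I^N\}}1_{\mathcal B}\big]. \tag{5.1}
$$

• *The weights.* If $\det A\ne0$, the $Y_j$ are distinct and (2.1) applies. Fix $Y$ and $F'$, and write $W:=(W_1,\dots,W_N)$. Then
$$
\int\mathbf e\,dF=AW+W_0\int\mathbf e\,dF'.
$$
On $\mathcal B$, each coordinate of this vector is within $\sqrt2\zeta$ of a fixed number. If $W_0$ is confined to an interval of length $\zeta$, it follows that $AW$ lies in a cube of side $5\zeta$. Covering $[0,1]$ by such intervals, we see that $\mathcal B$ confines $W$ to a set of volume at most $2\zeta^{-1}(5\zeta)^N/|\det A|$.

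The density of $W$ is at most $(CN)^N\prod_{j=0}^NW_j^{-d'}$. Let $q:=2/(1+d')$, so that $qd'<1$ and $1-1/q=\nu$. By Dirichlet's integral, the $L^q$-norm of this density is at most $(CN)^N$. Hölder's inequality gives
$$
\Pr(\mathcal B\mid Y,F')\le(CN)^N\zeta^{\nu(N-1)}|\det A|^{-\nu}.
$$
By Hadamard's inequality, $|\det A|^{2-\nu}\le N^N\le e^NN!$. Given distinctness, the event $\{Y\in I^N\}$ has probability $\bar\alpha(I)^N$. So (5.1) yields
$$
\Pi(\mathcal B)\le\big(Cn^{3\eta}\bar\alpha(I)\big)^Nn^{-10\eta(N-1)}\le\big(n^{-\eta}\bar\alpha(I)\big)^N .\qquad∎
$$

If $I=[\vartheta a,2\vartheta a]$, with $\vartheta>0$ fixed and $a\to\infty$, then (A₁) gives
$$
\ell+\log(1/\bar\alpha(I))\gtrsim\ell+a^\delta. \tag{5.2}
$$
For $\Omega\asymp\sqrt\ell/s$, the exponents in the two lemmas therefore have the same order.

## 6 Approximation results and proof of Theorem 4.1

As in [9, 14], we correct a function by its derivatives before convolving it with the kernel. Our correction is a truncated backward heat series. It allows the scale $\ell^{1/2-1/r}$, which exceeds the scale used in [14] by a factor $\sqrt\ell$.

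**Lemma 6.1.** *Under* (a), *there are $s\asymp\ell^{-\kappa}$, with $s\le1$, and positive measures $H_n$ such that $\|H_n*\phi_s-f_0\|_\infty\le n^{-6}$.*

*Proof.* A Gaussian mixture is also a Gaussian mixture at any smaller scale, so it suffices to treat one product $wu$. Let $m:=\lceil14\ell\rceil$ and $\varsigma:=c_1m^{-\kappa}$. Fix $x$ and put $y:=\log^+(1/u(x))$. For $1\le i\le m$, condition (4.1) and $i!\ge(i/e)^i$ give
$$
\frac{\varsigma^{2i}|u^{(2i)}(x)|}{2^i\,i!}\le u(x)\big\{C\varsigma^2\max(m,y)^{2\kappa}\big\}^i\le u(x)\Big(\frac{e^{y/(2m)}}8\Big)^i, \tag{6.1}
$$
provided $c_1$ is small enough. Define
$$
v_t:=\sum_{i=0}^{m-1}\frac{(-t/2)^i}{i!}\,u^{(2i)},\qquad v:=v_{\varsigma^2}.
$$
All derivatives of $u$ are bounded, by (4.1). The heat equation gives
$$
\frac{\partial}{\partial t}\big(v_t*\phi_{\sqrt t}\big)=\frac{(-t/2)^{m-1}}{2(m-1)!}\,u^{(2m)}*\phi_{\sqrt t}.
$$
Integrate over $0<t<\varsigma^2$ and use (6.1) with $i=m$. Since $u(x)e^{y/2}$ is bounded, we obtain $\|v*\phi_\varsigma-u\|_\infty\lesssim8^{-m}$.

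If $y\le m$, then (6.1) gives $|v(x)-u(x)|\le u(x)/2$, so $v(x)\geq0$. If $y>m$, then $u(x)=e^{-y}$ and (6.1) gives $|v(x)|\le2e^{-y/2}\le2e^{-m/2}$. Hence
$$
\|v^+*\phi_\varsigma-u\|_\infty\lesssim e^{-m/2}\le n^{-7}.
$$
Finally, $w$ is bounded, and by (7.7) the product $w\cdot(v^+*\phi_\varsigma)$ equals $H_n*\phi_s$ with $s^{-2}=\tau^{-2}+\varsigma^{-2}$. ∎

**Lemma 6.2.** *Under* (H₀) *and* (H₁), *there is a probability measure $F_n$ on $[-a,a]$ with*
$$
\|f_{F_n,s}-f_n\|_\infty\le n^{-5},\qquad\|f_{F_n,s}-f_n\|_1\le n^{-4}.
$$

*Proof.* For $|\theta|\ge a$,
$$
\phi_s(s)\,H_n([\theta-s,\theta+s])\le H_n*\phi_s(\theta)\le2n^{-6}.
$$
These intervals therefore have mass $O(sn^{-6})$. Summing over a grid of them shows that the part of $H_n$ outside $[-a,a]$ contributes $O(n^{-6})$ to $H_n*\phi_s$, uniformly.

So the restriction $H'$ of $H_n$ to $[-a,a]$ satisfies $\|H'*\phi_s-f_n\|_\infty\lesssim n^{-6}$. Integrating over $[-2a,2a]$ and using $a/s\ge4\sqrt\ell$, we get $H'(\mathbb R)=1+O(an^{-6})$. Normalizing $H'$ gives the first bound. The second follows from
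$$
\|f_{F_n,s}-f_n\|_1=2\int(f_n-f_{F_n,s})^+\le4an^{-5}+2n^{-6}.\qquad∎
$$

**Lemma 6.3.** *If $f\in\mathcal A^{\rho_0,r_0,L_0}$ satisfies* (b), *then $u=f$ satisfies* (4.1) *with $\kappa=1+1/r_0$.*

*Proof.* Fourier inversion and the Cauchy–Schwarz inequality give $\|f^{(m)}\|_\infty\le(B_1m^{1/r_0})^m$ for some $B_1$ and all $m\ge1$. By (b), there is $C$ such that, for each $x$, we have $f\le Cf(x)$ on one of the two half-lines ending at $x$.

Fix $x$ and $j$. Put $y:=\log^+(1/f(x))$ and $m:=\lceil j+y+1\rceil$. In that half-line, take the interval with endpoint $x$ and length $l:=m^{1-1/r_0}/(e^2B_1)$. Let $P$ be the Taylor polynomial of $f$ at $x$ of degree $m-1$. On the interval,
$$
|f-P|\le(B_1m^{1/r_0}l)^m/m!\le e^{-m}\le f(x),
$$
so $|P|\le(C+1)f(x)$ there. Applying Markov's inequality for polynomials $j$ times gives
$$
|f^{(j)}(x)|=|P^{(j)}(x)|\le(C+1)f(x)\,(2m^2/l)^j=(C+1)f(x)\,(2e^2B_1m^\kappa)^j.
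$$
Since $m^\kappa\lesssim j^\kappa+y^\kappa$ and $\kappa<1/r$, this implies (4.1). ∎

*Proof of Theorem 4.1.* Apply Theorem 3.1 with $f_n=f_0$, with $s$ from Lemma 6.1, and with $a:=A_0\ell^{1/\varpi}$. For $A_0\ge4$ large enough, (c) gives (H₁). Moreover $E_n\asymp\ell^{2\psi}$.

In general, take $I:=[0,1]$ and $\Omega:=C\ell^{2\psi-1}$. Condition (H₂) holds because $f_0$ is positive and continuous. Since $2\psi-1\ge1/r+1/\varpi\ge1$, conditions (H₀) and (H₃) hold for large $C$.

Under (c′), say on the positive half-line, take $I:=[\vartheta a,2\vartheta a]$, with $\vartheta$ small enough for (H₂). Take $\Omega:=C\ell^{1/r}$. Then (H₀) holds for large $C$, and so does (H₃), by (5.2).

In both cases $\Omega=o(E_n)$, and part (ii) gives the stated rate. ∎

Corollary 4.1 follows from Lemma 6.3, with $w=1$.

## 7 Appendix

### 7.1 Proof of Theorem 3.1

We use the scheme of Ghosal *et al.* [6], with tests built from linear estimators as in Giné and Nickl [8]. Take $\eta$ from Lemma 5.2 and $c_0:=\eta/202$. Let $F_n$ be as in Lemma 6.2, and let $\mathbb P_n$ be the empirical measure.

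• *The denominator.* Changing the scale from $s$ to a point of $[s,s+n^{-8}]$ changes a mixture uniformly by at most $n^{-8}/s^2$. By (A₀), this interval has $G$-mass at least $e^{-10\ell/s}$. So, by Lemma 5.1, the set
$$
\mathcal K:=\{\|f_{F,\sigma}-f_n\|_\infty\le n^{-4}\}
$$
has prior mass at least $\exp\{-Cas^{-1}\sqrt\ell(\ell+a^\delta)\}$.

Write $\chi^2:=\chi^2(f_0,f_n)\le n^{-3/4}$. The Cauchy–Schwarz inequality gives
$$
P_0(f_n<n^{-3})\le\big\{(1+\chi^2)(2an^{-3}+n^{-6})\big\}^{1/2}=o(1/n).
$$
Hence, with probability tending to one, $\prod_i(f_{F,\sigma}/f_n)(X_i)\ge(1-1/n)^n\ge1/4$ on all of $\mathcal K$. Also, $\prod_i(f_0/f_n)(X_i)$ has mean $(1+\chi^2)^n$, so it is at most $ne^{n\chi^2}$ with probability at least $1-1/n$. For $C_0$ large, therefore,
$$
\int\prod_i\frac{f_{F,\sigma}}{f_0}(X_i)\,d(\Pi\times G)\ge e^{-E_n}
$$
with probability tending to one.

Since $E_n\ge\ell^2$, Fubini's theorem and Markov's inequality give the following criterion. Suppose that events $\mathcal T_n$ and parameter sets $B_n$ satisfy
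$$
P_0^n(\mathcal T_n)\to1,\qquad\int_{B_n}P_{F,\sigma}^n(\mathcal T_n)\,d(\Pi\times G)\le2e^{-2E_n}. \tag{7.1}
$$
Then $\Pi_n(B_n)\le1/n$ with probability tending to one.

• *Proof of (i).* Let $Z:=\hat{\mathbb P}_n-\hat f_0$ and $\mathcal T_n:=\{\sup_{|t|\le\Omega}|Z(t)|\le n^{-1/4}\}$. Since $Z(0)=0$ and $f_0$ has a second moment,
$$
\mathrm E_0\sup_{|t|\le\Omega}|Z(t)|^2\le2\int_{-\Omega}^\Omega\mathrm E_0|Z(t)Z'(t)|\,dt\lesssim\Omega/n.
$$
Thus $P_0^n(\mathcal T_n)\to1$.

If $|\hat f_{F,\sigma}(t)-\hat f_0(t)|>2n^{-1/4}$ for some $|t|\le\Omega$, apply Hoeffding's inequality to $\cos(tX_i-\theta)$ with a suitable phase $\theta$. This gives $P_{F,\sigma}^n(\mathcal T_n)\le e^{-\sqrt n/2}\le e^{-2E_n}$.

Now fix $\sigma<\sqrt\ell/(4\Omega)\le s/4$ and consider the remaining $F$. Put $\tau^2:=s^2-\sigma^2$ and $h:=F_n*\phi_\tau$. Since $\|f_0-f_n\|_1\le\chi\le n^{-3/8}$, for $|t|\le\Omega$ we have
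$$
|\hat F(t)-\hat h(t)|=e^{\sigma^2t^2/2}\,|\hat f_{F,\sigma}(t)-\hat f_{F_n,s}(t)|\le3n^{1/32-1/4}\le n^{-1/8}.
$$
Because $s^2/2\le\tau^2\le s^2$, we have $\phi_\tau\ge s\phi_s^2$. Jensen's inequality and (H₂) then give $h\ge sf_{F_n,s}^2\ge n^{-\eta}$ on $I$. By Lemma 5.2 and (H₃), these $F$ have prior mass at most $e^{-2E_n}$. Integrating over $\sigma$ verifies (7.1) and proves (i).

• *Reduction of (ii) to histograms.* Let $\sigma\ge\sqrt\ell/(4\Omega)$, $\Delta:=f_{F,\sigma}-f_{F_n,s}$ and $m:=\lceil\ell\rceil$. By (7.5), $\|\Delta^{(m)}\|_p\le(C\Omega)^m$. If $\|\Delta\|_p\ge1/n$, then (7.6) gives
$$
\|\Delta'\|_p\le\tfrac12R\,\|\Delta\|_p,\qquad R:=4eC\Omega.
$$
Let a bar denote averaging over the cells $[j/R,(j+1)/R)$, $j\in\mathbb Z$. Poincaré's inequality on each cell gives $\|\Delta-\bar\Delta\|_p\le\|\Delta'\|_p/R$. Therefore $\|\Delta\|_p\le2\|\bar\Delta\|_p+1/n$ in all cases. By Lemma 6.2,
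$$
\|f_{F,\sigma}-f_0\|_p\le2\|\bar f_{F,\sigma}-\bar f_0\|_p+2/n.
$$
A step function $v$ on these cells satisfies $\|v\|_p\le R^{1/2-1/p}\|v\|_2$ for $p\ge2$, and $\|v\|_p\le\max(\|v\|_1,\|v\|_2)$ for $p\le2$. By (i), it remains to show that $\bar f_{F,\sigma}$ contracts to $\bar f_0$ at rate $x_n:=(E_n/n)^{1/2}$ in $L^1$ and $L^2$.

• *Tests for the histograms.* Let $\bar{\mathbb P}_n$ be the histogram of the sample, and let $p_j$ be the cell probabilities under $P_0$. The Cauchy–Schwarz inequality with weights $1+(j/R)^2$ gives $\sum_j\sqrt{p_j}\lesssim\sqrt R$. Hence, for $p=1,2$,
$$
\mathrm E_0\|\bar{\mathbb P}_n-\bar f_0\|_p\lesssim\sqrt{R/n}=o(x_n).
$$
Let $\mathcal T_n$ now be the event that both of these norms are at most $x_n$.

Suppose that a density $f$ has $y:=\|\bar f-\bar f_0\|_p\ge Mx_n$, where $p\in\{1,2\}$ and $M\ge2$. Choose a step function $v$ with $\|v\|_{p'}=1$ and $\int v(f-f_0)=y$. On $\mathcal T_n$,
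$$
\int vf-\int v\,d\mathbb P_n\ge y/2.
$$
For $p=1$, Hoeffding's inequality bounds the probability of this under $f$ by $e^{-ny^2/8}$. For $p=2$, we have $|v|\le\sqrt R$ and $\int v^2f\le\|\bar f\|_\infty\le\|f_0\|_\infty+\sqrt R\,y$. Bernstein's inequality then gives the bound
$$
\exp\Big\{-\frac{ny^2}{8\|f_0\|_\infty+11\sqrt R\,y}\Big\}.
$$
Both bounds decrease in $y$, and $\sqrt R\,x_n\to0$. For large $M$ they are thus at most $e^{-2E_n}$, and (7.1) completes the proof. ∎

### 7.2 Proofs of Theorems 4.2 and 4.3

Comparisons of prior masses were used to obtain posterior lower bounds by Castillo [2], and to locate a hyperparameter by Rousseau and Szabó [13]. Here we add to a Gaussian mixture a sequence of oscillations. Each is slightly too small to justify the scale needed to reproduce it.

Let $n_1$ be large and $n_{k+1}:=2^{n_k}$. Put $\ell_k:=\log n_k$ and $T_k:=t_0\ell_k^{1/r}$, where $t_0>0$ satisfies $2(2\rho t_0)^r\le1/6$.

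• *The underlying mixture.* For Theorem 4.2, let $w:=H*\phi$, where the density $H$ is proportional to $e^{-|\theta|^\varpi/4}$. Then $-\log w(x)\asymp|x|^\varpi$ at infinity. Put $a_k:=A_0\ell_k^{1/\varpi}$ with $A_0$ large.

For Theorem 4.3, let $R_k:=n_k^\xi$ and $a_k:=4R_k\sqrt{\ell_k}$, with $\xi>0$ small. Let $w$ be the density proportional to
$$
\phi_2+\sum_{k\ge1}2^{-k}R_k^{1-q}\phi_{R_k}.
$$
Since $\phi_R(x)\lesssim R^{q-1}|x|^{-q}$, we have $w(x)\lesssim|x|^{-q}$.

In both cases $w$ is a Gaussian mixture at scale $1$. For a small fixed $\vartheta>0$ and all large $k$,
$$
\sup_{|x|\ge a_k}w+\int_{|x|\ge a_k}w\le n_k^{-7},\qquad w\ge n_k^{-\eta/5}\ \text{ on }I_k:=[\vartheta a_k,2\vartheta a_k]. \tag{7.2}
$$
In the first case this follows from the tail order. In the second, the components up to index $k$ contribute $O(n_k^{-8})$ to the tails, and the later ones have total weight at most $R_{k+1}^{1-q}$. The $k$th component gives $w\gtrsim2^{-k}n_k^{-q\xi-32\vartheta^2}$ on $I_k$.

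Moreover, $w$ is even and $-w'(x)/(x\phi(x))\to\infty$ as $x\to\infty$. In the second case this follows from the component $\phi_2$. In the first,
$$
-w'(x)=\int_0^\infty|H'(\theta)|\,\{\phi(x-\theta)-\phi(x+\theta)\}\,d\theta\gtrsim x^{\varpi-1}e^{-x^\varpi/4}.
$$

Taking $\xi$ small and $n_1$ large, we may also assume that, for all $k$,
$$
a_k\le n_k^\eta,\qquad\Gamma_k:=a_kT_k(\ell_k+a_k^\delta)\le n_k^{1/4}.
$$

• *The sampling density.* Fix a non-zero, real, even Schwartz function $U$ whose Fourier transform is supported in $\{1\le|t|\le2\}$. For $\beta\in(0,1)$, to be chosen, set
$$
\gamma_k:=(\beta\Gamma_k/n_k)^{1/2},\qquad b_k(x):=\gamma_k\big\{\cos(T_kx)+T_k^{1/2}U(T_kx)\big\}.
$$
Then $b_k=\hat\mu_k$ for a symmetric signed measure $\mu_k$ on $[-2T_k,2T_k]$. For $n_1$ large, its total variation is at most $n_k^{-1/3}$, and $\sum_k(1+2T_k)n_k^{-1/3}\le1/8$. With normalizing constants $Z,Z_k\in[15/8,17/8]$, define
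$$
f_0:=\frac{w+\phi\cdot(1+\sum_jb_j)}{Z},\qquad f_{n_k}:=\frac{w+\phi\cdot(1+\sum_{j<k}b_j)}{Z_k}.
$$

The function $u:=1+\sum_jb_j$ lies between $7/8$ and $9/8$. Using $\sup_{y>0}e^{-y/6}y^{m/r}\le(6m/r)^{m/r}$, we get
$$
\|u^{(m)}\|_\infty\le\sum_kn_k^{-1/3}(2T_k)^m\le(Cm^{1/r})^m.
$$
So (a) holds. Since $|(\phi u)'|\lesssim(1+|x|)\phi$, the derivative of $w$ dominates in the tails, and (b) holds. The tail conditions are inherited from $w$.

For the Fourier condition, use $|t|^r\le2|t+z|^r+2|z|^r$ and Minkowski's inequality. As $r<2$,
$$
\big\|e^{(\rho|t|)^r}\widehat{\phi b_k}\big\|_2\lesssim n_k^{-1/3}e^{2(2\rho T_k)^r}\le n_k^{-1/6}.
$$
These bounds are summable, and $|\hat w(t)|\le e^{-t^2/2}$. Hence $f_0\in\mathcal A^{\rho,r,L}$ for some $L$.

• *The posterior scale.* From now on $n=n_k$ and $T=T_k$. We apply Theorem 3.1 with
$$
a=a_k,\qquad I=I_k,\qquad\Omega=T/32,\qquad s=(1+T_{k-1}^2)^{-1/2}.
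$$
Since $1/s\lesssim(\log\ell)^{1/r}$ and $r<2$, we have $\sqrt\ell/s=o(T)$ and $\ell=o(aT)$. So (H₀) holds.

We have $1+\sum_{j<k}b_j=v*\phi_{1/T_{k-1}}$, where
$$
v(x):=1+\sum_{j<k}\int e^{izx}e^{z^2/(2T_{k-1}^2)}\,d\mu_j(z)\ge1-e^2/8>0.
$$
By (7.7), $f_n$ is exactly a Gaussian mixture at scale $s$. Together with (7.2), this gives (H₁) and (H₂).

Put $\varrho:=\phi\sum_{j\ge k}b_j$. Then $f_0-f_n=(\varrho-f_n\int\varrho)/Z$. Also $f_n\ge\phi/3$ and $\sum_{j>k}\|b_j\|_\infty=o(\gamma_k)$. Hence, for large $k$,
$$
\chi^2(f_0,f_n)\le\int\frac{\varrho^2}{f_n}\le3\int\phi\,\Big(\sum_{j\ge k}b_j\Big)^2\le C_1\gamma_k^2,
$$
where $C_1$ depends only on $U$. Thus $E_n\le(C_1\beta+o(1))\Gamma_k$.

By (5.2), the second term of the minimum in (H₃) is eventually at least $c_2\Gamma_k$, where $c_2>0$ does not depend on $\beta$ or $n_1$. Choose $\beta$ with $C_1\beta<\min(1,c_2)$. Then (H₃) holds, and with probability tending to one,
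$$
\Pi_n\big(\sigma<8\sqrt\ell/T\big)\le1/n. \tag{7.3}
$$

• *The error at larger scales.* Let $K_0$ be the Fejér density, for which $\hat K_0(t)=(1-|t|)^+$. Put
$$
v_1(x):=K_0(x)\cos(Tx),\qquad v_2(x):=T^{1/2}U(Tx).
$$
Their Fourier transforms vanish on $(-T/2,T/2)$ and have $L^1$-norm $O(T^{1/2})$. If $\sigma\ge8\sqrt\ell/T$, then $|\hat f_{F,\sigma}|\le n^{-8}$ outside that interval. Therefore
$$
\Big|\int f_{F,\sigma}\,v_i\Big|\le n^{-7},\qquad i=1,2. \tag{7.4}
$$
This applies in particular to $f_n$.

On the other hand,
$$
\frac1{\gamma_k}\int\phi\,b_kv_1\to\frac12\int\phi K_0>0,\qquad\frac1{\gamma_k}\int\phi\,b_kv_2\to\phi(0)\int U^2>0,
$$
the cross terms being $O(T^{-1/2})$. Since $Zf_0=Z_kf_n+\varrho$ and $\|v_i\|_1\lesssim1$, it follows that $\int f_0v_i\gtrsim\gamma_k$.

Now $\|v_1\|_{p'}\le1$ and $\|v_2\|_{p'}\lesssim T^{1/p-1/2}$, uniformly in $p$. By (7.4) and Hölder's inequality, every mixture with $\sigma\ge8\sqrt\ell/T$ satisfies
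$$
\|f_{F,\sigma}-f_0\|_p\gtrsim\gamma_kT^{(1/2-1/p)^+}.
$$
On the event (7.3), the integral of $v_i$ against the posterior mean is at most $n^{-7}+\|v_i\|_\infty/n=o(\gamma_k)$ in absolute value. So the posterior mean obeys the same lower bound.

In the setting of Theorem 4.2, $\gamma_kT^{(1/2-1/p)^+}\asymp\varepsilon_{n,p}(1/r)$. In that of Theorem 4.3, $\gamma_k\,n^{(1-\xi)/2}\to\infty$. Together with (7.3), this proves both theorems. ∎

### 7.3 Auxiliary results

We collect three standard facts. First, for $m\ge1$ and $p\in[1,\infty]$,
$$
\|\phi_\sigma^{(m)}\|_p\le\sigma^{-m-1+1/p}\sqrt{m!}. \tag{7.5}
$$
For $p=1$ this holds because the $m$th Hermite polynomial has second moment $m!$ under $\phi$. For $p=\infty$ it follows from Fourier inversion and $\int|t|^m\phi(t)\,dt\le\sqrt{m!}$. Interpolation gives the other cases.

Second, Kolmogorov's inequality, extended to all $p\in[1,\infty]$ by Stein [16], states that if $\Delta,\Delta^{(m)}\in L^p(\mathbb R)$ and $m\ge2$, then
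$$
\|\Delta'\|_p\le2\,\|\Delta\|_p^{1-1/m}\,\|\Delta^{(m)}\|_p^{1/m}. \tag{7.6}
$$

Third, completing the square shows that, for positive measures $H_1$ and $H_2$, there is a positive measure $H_3$ with
$$
(H_1*\phi_\tau)\,(H_2*\phi_\varsigma)=H_3*\phi_s,\qquad s^{-2}=\tau^{-2}+\varsigma^{-2}. \tag{7.7}
$$

## References

[1] Bariletto, N. and Walker, S. G. (2026). "Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support." arXiv:2612.37389.

[2] Castillo, I. (2008). "Lower bounds for posterior rates with Gaussian process priors." *Electronic Journal of Statistics*, 2: 1281–1299.

[3] Davis, K. B. (1977). "Mean integrated square error properties of density estimates." *The Annals of Statistics*, 5: 530–535.

[4] Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2014). "Posterior concentration rates for empirical Bayes procedures, with applications to Dirichlet process mixtures." arXiv:1406.4406v1.

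[5] Ferguson, T. S. (1983). "Bayesian density estimation by mixtures of normal distributions." In *Recent Advances in Statistics*, 287–302. Academic Press.

[6] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). "Convergence rates of posterior distributions." *The Annals of Statistics*, 28: 500–531.

[7] Ghosal, S. and van der Vaart, A. W. (2001). "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities." *The Annals of Statistics*, 29: 1233–1263.

[8] Giné, E. and Nickl, R. (2011). "Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$." *The Annals of Statistics*, 39: 2883–2911.

[9] Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). "Adaptive Bayesian density estimation with location-scale mixtures." *Electronic Journal of Statistics*, 4: 1225–1257.

[10] Lo, A. Y. (1984). "On a class of Bayesian nonparametric estimates: I. Density estimates." *The Annals of Statistics*, 12: 351–357.

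[11] Ma, Y., Wu, Y. and Yang, P. (2024). "On the best approximation by finite Gaussian mixtures." arXiv:2404.08913.

[12] Pitman, J. (1996). "Some developments of the Blackwell–MacQueen urn scheme." In *Statistics, Probability and Game Theory*, IMS Lecture Notes–Monograph Series 30, 245–267.

[13] Rousseau, J. and Szabó, B. (2017). "Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator." *The Annals of Statistics*, 45: 833–865.

[14] Scricciolo, C. (2012). "Adaptive Bayesian density estimation using Pitman-Yor or normalized inverse-Gaussian process kernel mixtures." arXiv:1210.8094. Revised version in *Bayesian Analysis*, 9: 475–520 (2014). Theorem numbers and exponents quoted here refer to the arXiv version.

[15] Shen, W., Tokdar, S. T. and Ghosal, S. (2013). "Adaptive Bayesian multivariate density estimation with Dirichlet mixtures." *Biometrika*, 100: 623–640.

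[16] Stein, E. M. (1957). "Functions of exponential type." *Annals of Mathematics*, 65: 582–592.

[17] Zhang, C.-H. (2009). "Generalized maximum likelihood estimation of normal mixture densities." *Statistica Sinica*, 19: 1297–1318.
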